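# A short proof of the sufficient conditions for total ill-posedness in linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns linear optimization problems in $\mathbb{R}^n$ with any number of constraints, under uniform perturbations of the coefficients. Cánovas, López, Parra and Toledo proved that a problem on the boundary of consistency is a limit of consistent problems on that boundary, and hence totally ill-posed, provided that the origin is a boundary point of the convex hull of those coefficient vectors whose norm is at most some $\mu$. We give a proof of a few lines. It uses no separation theorem and no earlier result on stability, only the compactness of the convex hull of a compact set. The same perturbation proves their second sufficient condition, with its bound on the right-hand sides of the selected constraints required from below only.

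**Key words.** Semi-infinite programming, linear inequality systems, total ill-posedness.

**Mathematics Subject Classification:** 90C34, 90C05, 90C31, 15A39.

## 1 Introduction

Fix a non-empty set $T$, finite or infinite, and let $\Pi$ be the space of all problems

$$\pi:\quad \text{Inf } c'x \quad \text{s.t. } a_t'x\ge b_t,\ t\in T,$$

with $c,x,a_t\in\mathbb{R}^n$ and $b_t\in\mathbb{R}$. The prime denotes transposition, and $p_t:=\binom{a_t}{b_t}\in\mathbb{R}^{n+1}$ is the *coefficient vector* of the $t$-th constraint. If $\pi_1$ has data $c^1$ and $p^1_t$, its *extended distance* to $\pi$ is

$$\delta(\pi_1,\pi):=\max\Big\{\|c^1-c\|,\ \sup_{t\in T}\|p_t^1-p_t\|\Big\}\in[0,+\infty].$$

The resulting topology does not depend on the choice of norms, so we use Euclidean norms throughout. Closure and boundary are written $cl$ and $bd$.

Let $\Pi_c$, $\Pi_b$ and $\Pi_s$ be the sets of problems that have, respectively, a feasible point (*consistent* problems), a finite optimal value (*bounded* problems) and an optimal solution (*solvable* problems). Thus $\Pi_s\subset\Pi_b\subset\Pi_c$. Following Cánovas, López, Parra and Toledo [1], a problem is *totally ill-posed* if it lies in

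$$bd(\Pi_c)\cap bd(\Pi_b)\cap bd(\Pi_s).$$

Ill-posedness with respect to consistency was studied by Renegar [7] and Peña [6], among others, and for semi-infinite systems in [2]. Ill-posedness with respect to solvability is the subject of [3], where it is shown in particular that every problem in

$$cl\,(bd(\Pi_c)\cap\Pi_c)$$

is totally ill-posed. The main theorem of [1] (Theorem 2 there) gives a condition on the coefficients of $\pi$ that places $\pi$ in this set, and [1, Theorem 3] gives a second one. Later, Hantoute and López [5] characterized total ill-posedness by means of a formula for the subdifferential of a support function. We have not had access to the text of [5], and we use nothing from it.

The proof of the main theorem in [1] rests on four earlier results, taken from [2], [3] and [4]. It constructs a point from a strictly separating hyperplane in $\mathbb{R}^{n+1}$ and a supporting hyperplane in $\mathbb{R}^n$. It then makes this point feasible by a perturbation that is defined, and checked, in two cases.

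The observation behind the present proof is that no point needs to be constructed: *any* feasible point of *any* nearby consistent problem will do. The hypothesis expresses the origin as a convex combination of finitely many limits of coefficient vectors. Their normalized slacks at such a point are almost non-negative and average to zero, so all of them are almost zero. A small perturbation makes them exactly zero, and this finishes the proof.

The perturbation is described in §2. In §3 we prove both sufficient conditions and deduce total ill-posedness directly, without appealing to [3]. Two examples are given in §4.

## 2 Preliminaries

We write $conv(X)$ for the convex hull of $X$, $0_k$ for the origin of $\mathbb{R}^k$, and $[s]_+:=\max\{s,0\}$. With $\pi\in\Pi$ and $\mu\ge0$ we associate the sets

$$P:=\{p_t \mid t\in T\},\qquad C:=conv(P),$$

$$\widehat C_\mu:=conv\{p_t\mid \|p_t\|\le\mu\},\qquad \widetilde C_\mu:=conv\{p_t\mid |b_t|\le\mu\}.$$

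The only result that we use without proof is the following standard consequence of Carathéodory's theorem.

**Proposition 1** [8, Theorem 17.2] *If $X\subset\mathbb{R}^k$ is bounded, then $cl(conv(X))=conv(cl(X))$.*

Our approximating problems will belong to

$$\Pi_0:=\{\pi\in\Pi_c\mid 0_{n+1}\in cl(C)\}.$$

It is known that $\Pi_0=bd(\Pi_c)\cap\Pi_c$ [4, Theorem 3.1]. We need only the easy inclusion.

**Lemma 1** $\Pi_0\subset bd(\Pi_c)\cap\Pi_c$.

**Proof.** Let $\pi\in\Pi_0$, and add $\gamma>0$ to every $b_t$. A feasible point $x$ of the new problem would satisfy $\binom{x}{-1}'p\ge\gamma$ for all $p\in P$, hence for all $p\in cl(C)$. This fails at $p=0_{n+1}$. So $\pi$ is a limit of inconsistent problems. ■

For $x\in\mathbb{R}^n$ define the unit vector

$$z(x):=\frac{1}{\sqrt{1+\|x\|^2}}\binom{x}{-1}.$$

The point $x$ is feasible for $\pi$ exactly when $z(x)'p_t\ge0$ for all $t$. By the Cauchy–Schwarz inequality, if $x$ is feasible for some problem within distance $\varepsilon$ of $\pi$, then

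$$z(x)'p_t\ge-\varepsilon\quad\text{for all } t\in T. \tag{1}$$

Given $z=z(x)$ and $\eta\ge0$, let $Lp:=p-(z'p)z$ be the orthogonal projection onto the hyperplane $z^\perp$, and define the continuous map

$$\Phi(p):=p-\min\{z'p,\eta\}\,z\;=\;Lp+[z'p-\eta]_+\,z. \tag{2}$$

Let $\pi_\Phi$ be the problem with objective vector $c$ and coefficient vectors $\Phi(p_t)$, $t\in T$, and put $C_\Phi:=conv(\Phi(P))$.

**Lemma 2** *If $z'p_t\ge-\eta$ for all $t\in T$, then $\pi_\Phi\in\Pi_c$ and $\delta(\pi_\Phi,\pi)\le\eta$.*

**Proof.** The point $x$ is feasible because $z'\Phi(p_t)=[z'p_t-\eta]_+\ge0$. Moreover, $\|\Phi(p_t)-p_t\|=|\min\{z'p_t,\eta\}|\le\eta$. ■

Moving all the data along one direction is a familiar device in the study of the distance to ill-posedness (see [2], [6], [7]). The perturbations in [1] are also of this kind: they are linear on a selected set of indices and involve a positive part on the others. Formula (2) is a variant of them that needs no partition of $T$.

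## 3 Sufficient conditions for $\pi\in cl\,(bd(\Pi_c)\cap\Pi_c)$

The main theorem [1, Theorem 2] assumes $\pi\in bd(\Pi_c)$ and $0_{n+1}\in bd(\widehat C_\mu)$ for some $\mu\ge 0$. Since the boundary of a set lies in its closure, it is contained in the following statement.

**Theorem 1** *If $\pi\in cl(\Pi_c)$ and $0_{n+1}\in cl(\widehat C_\mu)$ for some $\mu\ge0$, then*

$$\pi\in cl(\Pi_0)\subset cl\,(bd(\Pi_c)\cap\Pi_c).$$

**Proof.** By Proposition 1 we can write

$$0_{n+1}=\sum_{i=1}^m\lambda_iy_i,\qquad y_i\in cl(P),\quad \lambda_i>0,\quad \sum_{i=1}^m\lambda_i=1.$$

Given $\varepsilon>0$, take a feasible point $x$ of a consistent problem within distance $\varepsilon$ of $\pi$. Put $z:=z(x)$ and $\eta:=\varepsilon/\min_i\lambda_i\ge\varepsilon$. By (1) and Lemma 2, $\pi_\Phi$ is consistent and $\delta(\pi_\Phi,\pi)\le\eta$.

By (1) again, the numbers $z'y_j+\varepsilon$ are non-negative. Hence, for each $i$,

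$$\lambda_i(z'y_i+\varepsilon)\le\sum_{j=1}^m\lambda_j(z'y_j+\varepsilon)=\varepsilon .$$

Thus $z'y_i\le\eta$, so that $\Phi(y_i)=Ly_i$. Since $\Phi(y_i)\in cl(\Phi(P))$ by continuity, we get

$$0_{n+1}=L\Big(\sum_{i=1}^m\lambda_iy_i\Big)=\sum_{i=1}^m\lambda_i\Phi(y_i)\in cl(C_\Phi).$$

Therefore $\pi_\Phi\in\Pi_0$. The $\lambda_i$ do not depend on $\varepsilon$, so $\eta\to0$ as $\varepsilon\to0$, and $\pi\in cl(\Pi_0)$. The remaining inclusion follows from Lemma 1. ■

The second condition, [1, Theorem 3], assumes $\pi\in bd(\Pi_c)$, the inequalities (3) below, and $0_{n+1}\in bd(\widetilde C_\mu)$. It is contained in the next theorem, because $\widetilde C_\mu\subset conv\{p_t\mid b_t\ge-\mu\}$. The choice of the points $ru$ in the proof comes from [1].

**Theorem 2** *Let $\pi\in cl(\Pi_c)$, and let $u\in\mathbb{R}^n$ and $\mu>0$ satisfy*

$$a_t'u\ge0\quad\text{and}\quad a_t'u-b_t\ge-\mu\quad\text{for all } t\in T. \tag{3}$$

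*If $0_{n+1}\in cl\,(conv\{p_t\mid b_t\ge-\mu\})$, then $\pi\in cl(\Pi_0)\subset cl\,(bd(\Pi_c)\cap\Pi_c)$.*

**Proof.** Suppose first that $u\ne0_n$. For $r\ge1$ put

$$z:=z(ru),\qquad \rho:=\sqrt{1+r^2\|u\|^2},\qquad \eta:=\mu/\rho.$$

By (3), $z'p_t=(ra_t'u-b_t)/\rho\ge-\eta$ for all $t$, so Lemma 2 applies. If $b_t\ge-\mu$, then

$$[z'p_t-\eta]_+=\frac1\rho\,[ra_t'u-b_t-\mu]_+\le\frac r\rho\,a_t'u .$$

Take finite convex combinations $\sum_t\lambda^k_tp_t\to0_{n+1}$ that involve only such indices. By (2),

$$\Big\|\sum_t\lambda_t^k\Phi(p_t)\Big\|\le\Big\|\sum_t\lambda_t^kp_t\Big\|+\frac r\rho\Big(\sum_t\lambda_t^ka_t\Big)'u\ \underset{k\to\infty}{\longrightarrow}\ 0 .$$

Hence $\pi_\Phi\in\Pi_0$. Since $\delta(\pi_\Phi,\pi)\le\mu/\rho\to0$ as $r\to\infty$, we obtain $\pi\in cl(\Pi_0)$.

Now let $u=0_n$, so that $b_t\le\mu$ for all $t$. If $\pi$ is consistent, it already belongs to $\Pi_0$, so assume that it is not. By (1) there are points $x^k$ with $z(x^k)'p_t\ge-1/k$ for all $t$. A cluster point $\binom{w}{-\alpha}$ of the vectors $z(x^k)$ has norm one and satisfies $\alpha\ge0$ and $a_t'w\ge\alpha b_t$ for all $t$. If $\alpha$ were positive, $w/\alpha$ would be feasible for $\pi$. So $\alpha=0$, $w\ne0_n$, and $a_t'w\ge0\ge b_t-\mu$ for all $t$. The first case now applies with $w$ in place of $u$. ■

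The passage to total ill-posedness is due to [3] (see [1, Theorem 1(i)]). The part needed here also has a short direct proof.

**Corollary 1** *A problem that satisfies the hypotheses of Theorem 1 or those of Theorem 2 is totally ill-posed.*

**Proof.** Boundaries are closed, so it is enough to show that every $\pi\in\Pi_0$ is totally ill-posed. Let $\bar x$ be feasible for $\pi$, let $\gamma>0$, and add $\gamma\binom{c}{c'\bar x}$ to every $p_t$. A point $x$ is feasible for the new problem exactly when

$$\binom{x}{-1}'p+\gamma\,c'(x-\bar x)\ge0\quad\text{for all } p\in P.$$

In particular, $\bar x$ is still feasible. For any feasible $x$ the inequality extends to all $p\in cl(C)$, and $p=0_{n+1}$ gives $c'x\ge c'\bar x$. So $\bar x$ is optimal.

Letting $\gamma\to0$ shows that $\pi$ is a limit of solvable problems. By Lemma 1 it is also a limit of inconsistent ones. As $\Pi_s\subset\Pi_b\subset\Pi_c$, it lies on the boundary of all three sets. ■

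## 4 Examples

The first example shows the perturbation of Theorem 1 at work on a problem to which Theorem 2 does not apply. In both examples the objective is arbitrary.

**Example 1** Let $\pi$ have the following constraints in $\mathbb{R}^2$:

$$x_2\ge0,\qquad -x_2\ge0,\qquad kx_2\ge k\quad(k=1,2,\dots).$$

The problem is inconsistent, and $0_3$ is the midpoint of the first two coefficient vectors, $\pm(0,1,0)'$.

For $x=(s,1)'$, inequality (1) holds with $\varepsilon=(s^2+2)^{-1/2}$. Letting $s\to\infty$ in Lemma 2 gives $\pi\in cl(\Pi_c)$, so Theorem 1 applies. With $\eta=2\varepsilon$, the map $\Phi$ fixes each vector $(0,k,k)'$ and sends the first two vectors to

$$\pm\frac{1}{s^2+2}\,(-s,\ s^2+1,\ 1)'.$$

Thus the first two constraints still define a line, now tilted so as to pass through the feasible point $(s,1)'$.

On the other hand, the conditions $a_t'u\ge0$ force $u_2=0$. The numbers $a_t'u-b_t$ are then unbounded below, so (3) cannot hold.

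The second example shows that Theorem 2 covers problems that satisfy neither condition of [1].

**Example 2** Let $\pi$ have the constraints

$$0x_1+0x_2\ge1,\qquad -x_2\ge0,\qquad kx_1+k^2x_2\ge k\quad(k=1,2,\dots).$$

The problem is inconsistent. If the first constraint is replaced by $x_1/s\ge1$ with $s\ge1$, then $(s,0)'$ becomes feasible. Hence $\pi\in bd(\Pi_c)$. Condition (3) holds with $u=(1,0)'$ and $\mu=1$, every $b_t$ is non-negative, and

$$\frac{k^2}{k^2+1}(0,-1,0)'+\frac1{k^2+1}(k,k^2,k)'\ \underset{k\to\infty}{\longrightarrow}\ 0_3 .$$

So Theorem 2 applies, and $\pi$ is totally ill-posed.

However, $0_3\notin C$. Indeed, the first coordinate shows that a vanishing convex combination could involve only $(0,0,1)'$ and $(0,-1,0)'$, which are linearly independent. For every $\mu\ge0$, the sets $\widehat C_\mu$ and $\widetilde C_\mu$ are convex hulls of finite subsets of $P$, hence closed subsets of $C$. Neither of them has $0_3$ in its boundary.
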